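# Local density of states correlations in the Lévy–Rosenzweig–Porter ensemble from a single contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

**We give an elementary proof of the Lunkin–Tikhonov formulas for the local density of states correlation function $\beta(\omega)$ and the return probability in the Lévy–Rosenzweig–Porter ensemble with tail index $1<\mu<2$. The matrix size tends to infinity first, and the off-diagonal scale then tends to zero. The diagonal entries have a bounded density, continuous and positive at the energy considered. We work directly at real frequency, where the self-consistency condition is a contraction of a complex half-plane. This yields $\beta(\omega)$ at all frequencies small compared with the bandwidth $W$. It has a plateau of order $W/\Gamma_0$ below the typical level width $\Gamma_0$, and decays as $\omega^{-\mu}$ above it. The limiting energy-resolved return probability satisfies $\ln R(t)\sim-(\Gamma_0t)^{\mu/2}$ at long times, with coefficient exactly one.**

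## 1 Introduction

Random matrices with a dominant diagonal are solvable models of the competition between disorder and hopping behind Anderson localisation [1]. The Gaussian Rosenzweig–Porter ensemble already has states that are extended but not ergodic [2]. In interacting systems, resonant matrix elements appear to have power-law tails [3]. This motivates the Lévy–Rosenzweig–Porter (LRP) ensemble, introduced by Monthus [4] and studied by Biroli and Tarzia [5]. Stretched-exponential relaxation was found in a related ensemble in Ref. [6].

Lunkin and Tikhonov [7] computed the correlation function of the local density of states (LDOS) and the return probability in the LRP ensemble. They write a self-consistency equation at imaginary frequency as an integral against a stable density. They then expand by Mellin transforms and continue the result to real frequency. Their long-time law rests on an approximation that they describe as not fully controlled, and on numerical integration. The same equation was later obtained by supersymmetry [8] and applied to transport [9]. These are physical derivations without error bounds, and we know of no earlier proof.

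Our aim is a simpler argument that is also a complete proof. We keep the two energies distinct and follow one complex number $g$, which fixes the Laplace transform of the level width. The equation for $g$ has an elementary integrand, and it is a contraction of $\{\operatorname{Re}g\ge1\}$ at every frequency. No stable density or Mellin transform has to be evaluated, and no implicit function has to be continued to real frequency. Iterating the same map gives the long-time law. Its coefficient turns out to be one, whereas Ref. [7] inferred a different value from numerics.

Several tools are borrowed. The cavity method for Lévy matrices is due to Cizeau and Bouchaud [10], and was made rigorous in Refs. [11, 12]. Fractional moments of the resolvent serve as order parameters in Refs. [13, 14]. The long-time bounds use Nagaev's truncation of exponential moments [15] and the classical picture of a subordinator with drift [16].

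Section 2 defines the model and states the theorem. Section 3 derives and solves the equation for $g$. Section 4 deduces the LDOS correlations and the return probability, and Section 5 discusses the result. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Model

Fix $1<\mu<2$, and put $a=\mu/2\in(\tfrac12,1)$ and $m=2/\mu-1\in(0,1)$. Consider the real symmetric $N\times N$ matrix

$$H_{jl}=\xi_j\delta_{jl}+h_0N^{-1/\mu}X_{jl}.\tag{1}$$

The $X_{jl}$ with $j\le l$ are i.i.d., and $\mathbb P(|X|>x)\sim x^{-\mu}$ as $x\to\infty$. The $\xi_j$ are i.i.d. and independent of $X$. Their density $P_D$ is bounded, and it is continuous and positive at a fixed energy $\epsilon$.

We keep $P_D$ fixed, so the bandwidth $W$ is of order one and $h_0\ll W$ means $h_0\to0$. Averages are written $\langle\cdot\rangle$. The sign $\sim$ means that the ratio tends to one.

All powers are principal. For $\operatorname{Re}u\ge0$ and $0<s<1$,

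$$u^s=\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-u\tau})\frac{d\tau}{\tau^{1+s}},\qquad \operatorname{Re}u^s\ge\cos\frac{\pi s}{2}\,|u|^s.\tag{2}$$

The first formula also gives $|u^s-v^s|\le C|u-v|^s$ in this half-plane.

### 2.2 Green function and cavity equation

Write $\xi=\xi_1$ and define the self-energy by

$$G(z)=\langle1|(z-H)^{-1}|1\rangle=\frac1{z-\xi-\Sigma(z)}.$$

Take $\operatorname{Im}z_+>0>\operatorname{Im}z_-$, and let $G_\pm$, $\Sigma_\pm$ be the values at $z_\pm$. By the Schur complement formula, $(\Sigma_+,\Sigma_-)$ is independent of $\xi$. Both this pair and $(G_+,G_-)$ lie in the cone $\{\operatorname{Im}u_+\le0\le\operatorname{Im}u_-\}$.

**Lemma 1.** *Fix $h_0$ and $z_\pm$, and let $b=\Gamma(1-a)h_0^\mu$. The laws of $(\Sigma_+,\Sigma_-)$ are tight as $N\to\infty$. Every limit point satisfies*

$$\big\langle e^{-\ell(\Sigma_+,\Sigma_-)}\big\rangle=\exp\big\{-b\,\langle\ell(G_+,G_-)^a\rangle\big\}\tag{3}$$

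*for each real-linear $\ell:\mathbb C^2\to\mathbb C$ with $\operatorname{Re}\ell\ge0$ on the cone.*

The proof is in Appendix A. Averaging over $\xi$ alone gives a bound that is uniform in all parameters:

$$\langle|G_\pm|^s\rangle\le\sup_x\int\frac{P_D(\xi)\,d\xi}{|x-\xi|^s}<\infty,\qquad0<s<1.\tag{4}$$

### 2.3 LDOS correlation function and return probability

The LDOS with broadening $\delta>0$ is $\rho(E)=-\pi^{-1}\operatorname{Im}G(E+i\delta)$. As in Ref. [7], we study

$$\beta(\omega)=\frac{\langle\rho(\epsilon+\frac\omega2)\rho(\epsilon-\frac\omega2)\rangle}{\langle\rho(\epsilon)\rangle^2},\qquad R_\Lambda(t)=\frac{\big\langle\mathbf 1_{|H_{11}-\epsilon|<\Lambda}\,|\langle1|e^{-iHt}|1\rangle|^2\big\rangle}{2\Lambda P_D(\epsilon)}.$$

The limit $N\to\infty$ always comes first. An error is called $o(1)$ if $\limsup_{N\to\infty}|\text{error}|$ tends to zero along every sequence of the other parameters that obeys the stated conditions. For averages of bounded continuous functions of $(\xi,\Sigma_\pm)$, we may therefore work at an arbitrary limit point from Lemma 1. We do so without further comment.

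### 2.4 Main result

Introduce the constants

$$A=\frac{\Gamma(a)}{\Gamma(1-m)},\qquad K=A\,\Gamma(1+a),\qquad c_a=2^{\mu-1}\frac{\Gamma(\frac12)\Gamma(a-\frac12)}{\Gamma(a)},$$

and define the typical level width by

$$\Gamma_0^{\mu-1}=b\,c_aP_D(\epsilon)/A.\tag{5}$$

Let $\Pi(d\tau)=\frac{1-a}{\Gamma(1-m)}\tau^{a-2}d\tau$ on $(0,\infty)$. By Eq. (2),

$$\int(1-e^{-u\tau})\,\Pi(d\tau)=Au^{1-a},\qquad\int(1-e^{-u\tau^a})\,\Pi(d\tau)=u^m.\tag{6}$$

The answer is expressed through two integrals,

$$\Phi_\varkappa(g)=\int\big(1-e^{-\varkappa\tau-g\tau^a}\big)\Pi(d\tau),\qquad F(\varkappa,g)=\int_0^\infty e^{-\varkappa\tau-g\tau^a}d\tau.$$

For $\operatorname{Re}\varkappa\ge0$, let $g_*(\varkappa)$ be the solution of $g=\Phi_\varkappa(g)$ with $\operatorname{Re}g\ge1$. Section 3.1 shows that it exists and is unique. Set

$$\hat r(\varkappa)=F(\varkappa,g_*(\varkappa)),\qquad B(x)=\operatorname{Re}\hat r(-ix),\qquad r(t)=\frac1\pi\int_{\mathbb R}e^{-ixt}B(x)\,dx.$$

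**Theorem.** *Under the assumptions of Section 2.1, with $N\to\infty$ first, the following hold.*

*(i) Let $h_0\to0$, $\omega\to0$ and $\delta/\Gamma_0\to0$. With $x=\omega/\Gamma_0$, which need not stay bounded,*

$$\pi P_D(\epsilon)\Gamma_0\,\beta(\omega)=B(x)+o\big((1+|x|)^{-\mu}\big).$$

*The function $B$ is continuous, and*

$$B(0)=\Gamma(1+2/\mu),\qquad B(x)\sim K\,\big|\cos\tfrac{\pi\mu}2\big|\,|x|^{-\mu}\quad(|x|\to\infty).$$

*(ii) Let $h_0\to0$ and $\Lambda\to0$. Then $R_\Lambda(t/\Gamma_0)=r(t)+o(1)$, uniformly for bounded $t$.*

*(iii) The limiting return probability satisfies*

$$1-r(t)\sim\frac{K}{\Gamma(\mu)}\,t^{\mu-1}\quad(t\downarrow0),\qquad\ln r(t)\sim-t^{\mu/2}\quad(t\to\infty).$$

These statements give Eqs. (29), (30), (32), (33), (35), (38), (39) and (42) of Ref. [7], the last with $C(\mu)=1$. Since $\delta$ has no lower bound, part (i) covers the order of limits $N\to\infty$, $\delta\to0$, $h_0\to0$ used there.

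## 3 The distribution of the level widths

### 3.1 The contraction

The map $\Phi_\varkappa(g)$ is jointly continuous for $\operatorname{Re}\varkappa,\operatorname{Re}g\ge0$. Using $|e^{-\varkappa\tau}|\le1$ and Eq. (6), we get

$$\operatorname{Re}\Phi_\varkappa(g)\ge\int(1-e^{-\tau^a\operatorname{Re}g})\,\Pi(d\tau)=(\operatorname{Re}g)^m,\tag{7}$$

$$|\partial_g\Phi_\varkappa(g)|\le\int\tau^ae^{-\tau^a}\,\Pi(d\tau)=m\qquad\text{if }\operatorname{Re}g\ge1,\tag{8}$$

$$|\Phi_\varkappa(g)-A\varkappa^{1-a}|\le\int\min(2,|g|\tau^a)\,\Pi(d\tau)=C|g|^m.\tag{9}$$

By Eqs. (7) and (8), $\Phi_\varkappa$ maps $\{\operatorname{Re}g\ge1\}$ into itself and contracts it by the factor $m<1$. So $g_*$ exists and is unique.

The iterates started at $g=1$ converge locally uniformly in $\varkappa$. Hence $g_*$ and $\hat r$ are holomorphic for $\operatorname{Re}\varkappa>0$ and continuous up to the imaginary axis. Equation (6) gives $g_*(0)=1$, and Eq. (9) gives $g_*(\varkappa)\sim A\varkappa^{1-a}$ as $|\varkappa|\to\infty$.

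### 3.2 The self-consistency equation

Define the level width $\gamma=i(\Sigma_+-\Sigma_-)$, which is complex unless $z_-=\bar z_+$. Put

$$\varkappa=\frac{z_+-z_-}{i\Gamma_0},\qquad Z=\varkappa+\frac\gamma{\Gamma_0},\qquad Y=i(G_+-G_-)=\Gamma_0Z\,G_+G_-.$$

These three quantities have positive real parts. Lemma 1 gives, for $\tau\ge0$,

$$\langle e^{-\tau Z}\rangle=e^{-\varkappa\tau-g\tau^a},\qquad g:=b\,\Gamma_0^{-a}\langle Y^a\rangle.\tag{10}$$

By Eq. (2), $0<|g|\le C\operatorname{Re}g$.

Write $G_\pm=1/(p_\pm-\xi)$ with $p_\pm=z_\pm-\Sigma_\pm$, so that $\Gamma_0Z=-i(p_+-p_-)$. At fixed $p_\pm$,

$$\int_{\mathbb R}Y^a\,d\xi=c_a(\Gamma_0Z)^{1-a}.\tag{11}$$

For $p_\pm=x\pm iy$ with real $x$ and $y>0$, this is a beta integral. Both sides are holomorphic in $(x,y)$, so it holds in general.

If $P_D(\xi)$ is replaced by $P_D(\epsilon)$ in the average defining $g$, then Eqs. (5) and (11) give $g=A\langle Z^{1-a}\rangle$. By Eqs. (6) and (10),

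$$A\langle Z^{1-a}\rangle=\int\langle1-e^{-\tau Z}\rangle\,\Pi(d\tau)=\Phi_\varkappa(g).\tag{12}$$

This is the self-consistency equation. It remains to justify the replacement.

### 3.3 The semi-classical limit

The self-energy is rarely of order one, as Appendix B shows.

**Lemma 2.** *Let $h_0\le1$, $\eta>0$ and $\mathcal E=\{\max_\pm|\Sigma_\pm|>\eta\}$. Then $\mathbb P(\mathcal E)\le C_\eta h_0^\mu$. If $\operatorname{Re}g\ge\frac12$, then also*

$$\langle\mathbf 1_{\mathcal E}\operatorname{Re}Z^{-1}\rangle\le\frac{C_\eta h_0^\mu}{1+|\varkappa|}.$$

**Proposition.** *If $h_0\to0$ and $z_\pm\to\epsilon$, then $g/g_*(\varkappa)\to1$.*

*Proof.* Equations (2) and (11) give $\int|Y|^ad\xi\le C|\Gamma_0Z|^{1-a}$. As $p_\pm\to\epsilon$, the region $|\xi-\epsilon|>\eta$ contributes only $O_\eta(|\Gamma_0Z|^a)$, which is of smaller order because $a>\frac12$. Since $P_D$ is bounded and continuous at $\epsilon$,

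$$|g-A\langle Z^{1-a}\rangle|\le\langle\vartheta\,|Z|^{1-a}\rangle,$$

where $\vartheta(p_+,p_-)$ is bounded and vanishes as $p_\pm\to\epsilon$. By the first bound of Lemma 2, $\vartheta\to0$ in probability.

Next, Eq. (2) with $s=\frac12$, Tonelli's theorem and Eq. (10) give

$$\langle|Z|^{1/2}\rangle\le C\int_0^\infty|1-e^{-\varkappa\tau-g\tau^a}|\,\frac{d\tau}{\tau^{3/2}}\le C\big(|\varkappa|+|g|^{1/a}\big)^{1/2}.\tag{13}$$

As $1-a<\frac12$, this justifies the exchange of integrals in Eq. (12). Hölder's inequality then yields

$$|g-\Phi_\varkappa(g)|\le o(1)\big(|\varkappa|^{1-a}+|g|^m\big).\tag{14}$$

Together with Eq. (9), this implies

$$|g-A\varkappa^{1-a}|\le C|g|^m+o(1)|\varkappa|^{1-a}.\tag{15}$$

Passing to a subsequence, we may assume that $|\varkappa|\to\infty$ or that $\varkappa\to\varkappa_0$. In the first case, Eq. (15) gives $g\sim A\varkappa^{1-a}\sim g_*(\varkappa)$.

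In the second case, Eq. (15) shows that $g$ is bounded and that $|\varkappa|^{1-a}\le C|g|^m$. The error in Eq. (14) is therefore $o((\operatorname{Re}g)^m)$, and Eq. (7) gives

$$\operatorname{Re}g\ge(1-o(1))(\operatorname{Re}g)^m.$$

Since $\operatorname{Re}g>0$, every limit point of $g$ has real part at least one. By Eq. (14) it is a fixed point of $\Phi_{\varkappa_0}$, so it equals $g_*(\varkappa_0)$. ∎

For $z_-=\bar z_+$, Eq. (10) says that $\gamma$ is one-sided stable with index $\mu/2$. Its scale is asymptotically $\Gamma_0g_*^{2/\mu}$, the quantity called $\gamma_0$ in Ref. [7].

## 4 LDOS correlation function and return probability

### 4.1 The correlation function

We prove part (i). Take $z_\pm=\epsilon\pm(\omega/2+i\delta)$, so that $\varkappa=-ix+o(1)$. As functions of $\xi$, the quantities $\rho_\pm=\rho(\epsilon\pm\omega/2)$ are Cauchy densities with centres $\operatorname{Re}p_\pm$ and widths $y_\pm=|\operatorname{Im}p_\pm|$. Lemma 2, applied at $\omega=0$, therefore gives $\langle\rho(\epsilon)\rangle\to P_D(\epsilon)$.

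The convolution of two Cauchy densities is a Cauchy density, so

$$\pi\Gamma_0\int\rho_+\rho_-\,d\xi=\operatorname{Re}Z^{-1}.$$

As $p_\pm\to\epsilon$, the integral $\int\rho_+\rho_-\,d\xi$ is at least $(y_++y_-)/\pi$, while the region $|\xi-\epsilon|>\eta$ contributes $O_\eta(y_+y_-)$. Inserting the weight $P_D(\xi)$ thus multiplies the integral by a bounded factor that tends to $P_D(\epsilon)$.

We now average over $\Sigma_\pm$. By the Proposition, the second bound of Lemma 2 applies. The event $\mathcal E$ contributes at most a constant times

$$\frac{h_0^\mu}{1+|x|}=C\,\frac{(\Gamma_0+|\omega|)^{\mu-1}}{(1+|x|)^\mu}=o\big((1+|x|)^{-\mu}\big).$$

Integrating Eq. (10) over $\tau$ gives $\langle Z^{-1}\rangle=F(\varkappa,g)$. Since $\operatorname{Re}Z^{-1}\ge0$ and $\eta$ is arbitrary,

$$\pi P_D(\epsilon)\Gamma_0\,\beta(\omega)=(1+o(1))\operatorname{Re}F(\varkappa,g)+o\big((1+|x|)^{-\mu}\big).\tag{16}$$

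For bounded $x$, the Proposition and continuity give $\operatorname{Re}F(\varkappa,g)=B(x)+o(1)$. At zero frequency, $B(0)=\int_0^\infty e^{-\tau^a}d\tau=\Gamma(1+2/\mu)$.

For large $x$, expand $e^{-g\tau^a}$ and integrate term by term:

$$F(\varkappa,g)=\frac1\varkappa\sum_{n\ge0}\frac{\Gamma(1+na)}{n!}\,(-g\varkappa^{-a})^n.$$

The power series is entire because $a<1$. The identity holds for $\operatorname{Re}\varkappa>0$, and by continuity for imaginary $\varkappa\ne0$. If $|\varkappa|\to\infty$ and $g\sim A\varkappa^{1-a}$, it gives

$$F(\varkappa,g)=\varkappa^{-1}-(K+o(1))\,\varkappa^{-\mu}.\tag{17}$$

Here $\operatorname{Re}\varkappa^{-1}=o(x^{-2})$. So both $\operatorname{Re}F(\varkappa,g)$ and $B(x)$ are asymptotic to $K|\cos(\pi\mu/2)|\,|x|^{-\mu}$. With Eq. (16), this proves (i). ∎

### 4.2 Return probability

We prove part (ii). Let $\langle\cdot\rangle'$ be the average conditioned on $\xi_1=\epsilon'$, and put

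$$R(t|\epsilon')=\big\langle|\langle1|e^{-iHt}|1\rangle|^2\big\rangle'.$$

Since $H_{11}-\xi_1\to0$ in probability as $N\to\infty$, the function $R_\Lambda$ is, up to $o(1)$, an average of $R(\cdot|\epsilon')$ over $|\epsilon'-\epsilon|<\Lambda$. It suffices to treat $R(\cdot|\epsilon')$ along an arbitrary sequence $\epsilon'\to\epsilon$.

Fix $\varkappa>0$, and take $\delta=\varkappa\Gamma_0/2$ and $z_\pm=E\pm i\delta$. Then $\gamma\ge0$ and $2\pi\rho=\Gamma_0Z|G_+|^2$. Plancherel's identity gives

$$\int_0^\infty e^{-\varkappa t}R(t/\Gamma_0|\epsilon')\,dt=\int\Big\langle\frac\rho Z\Big\rangle'dE=\int_0^\infty d\tau\,e^{-\varkappa\tau}\int f_\tau(y)\,dy,\tag{18}$$

where $E=\epsilon'+h_0^2y$ and $f_\tau(y)=h_0^2\langle\rho\,e^{-\tau\gamma/\Gamma_0}\rangle'$. For every $N$ we have $0\le f_\tau\le f_0$ and $\int f_0\,dy=1$.

Fix $y$ and $\tau$. Insert $\rho=\pi^{-1}\operatorname{Re}\int_0^\infty e^{ik(z_+-\epsilon'-\Sigma_+)}dk$ and put $k=s/h_0^2$. The conditioning does not affect $\Sigma$, so Lemma 1 gives

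$$f_\tau(y)=\frac1\pi\operatorname{Re}\int_0^\infty\exp\Big\{isy-\frac{s\delta}{h_0^2}-\Gamma(1-a)\langle(U+isG_+)^a\rangle\Big\}ds,\qquad U=\tau h_0^2Z|G_+|^2.$$

The average in the exponent is unconditioned, and $\Gamma(1-a)\langle U^a\rangle=g\tau^a$. Also $\delta/h_0^2\to0$, because $\mu/(\mu-1)>2$.

By Lemma 2 and Eq. (13), $G_+\to1/(\epsilon-\xi)$ and $U\to0$ in probability. As in the Brezis–Lieb lemma [17], we subtract $U^a$. The difference $(U+isG_+)^a-U^a$ is bounded by $C|sG_+|^a$, which is uniformly integrable by Eq. (4). Hence

$$\Gamma(1-a)\langle(U+isG_+)^a\rangle\to g_*(\varkappa)\tau^a+\lambda s^a,\qquad\lambda=\Gamma(1-a)\Big\langle\Big(\frac i{\epsilon-\xi}\Big)^a\Big\rangle.$$

This is the asymptotic independence of $\operatorname{Re}\Sigma$ and $\operatorname{Im}\Sigma$ argued for in Appendix C of Ref. [7].

By Eq. (2) and $|U+isG_+|\ge s|G_+|$, the real part of the left side is at least $cs^a$, with $c>0$ independent of small $h_0$. Dominated convergence gives

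$$f_\tau(y)\to e^{-g_*(\varkappa)\tau^a}q(y),\qquad q(y)=\frac1\pi\operatorname{Re}\int_0^\infty e^{isy-\lambda s^a}ds.$$

The function $q$ is nonnegative, being the limit of $f_0$, and $\int q\,dy=1$ by Fourier inversion. Apply Fatou's lemma to $f_\tau$ and to $f_0-f_\tau$. Their integrals add up to one, and so do the integrals of their limits. Hence $\int f_\tau\,dy\to e^{-g_*(\varkappa)\tau^a}$, and the expression in Eq. (18) tends to $\hat r(\varkappa)$.

To return to the time domain we use the continuity theorem for Stieltjes transforms [18]. Suppose that the transforms $\int(\varkappa+ix)^{-1}P_n(dx)$ of probability measures converge, for all rational $\varkappa>0$, to a function $S$ holomorphic in $\operatorname{Re}\varkappa>0$. If $\varkappa S(\varkappa)\to1$ as $\varkappa\to+\infty$, then $P_n$ converges weakly to a probability measure with transform $S$.

The function $R(t/\Gamma_0|\epsilon')$ is the characteristic function of a probability measure, and Eq. (18) is the transform of that measure. By Eq. (17), the continuity theorem applies with $S=\hat r$ whenever $N$ grows fast enough along our sequence. Since $\hat r$ is continuous up to the imaginary axis, the limit measure has density $B/\pi$. Weak convergence implies locally uniform convergence of characteristic functions, which proves (ii). It also shows that $r(0)=1$ and that $\hat r$ is the Laplace transform of $r$. ∎

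### 4.3 Short and long times

We prove part (iii). The function $B$ is even and bounded by $C|x|^{-\mu}$. By dominated convergence, as $t\downarrow0$,

$$1-r(t)=\frac1\pi\int(1-\cos xt)B(x)\,dx\sim\frac{K|\cos\frac{\pi\mu}2|}{\pi}\,t^{\mu-1}\int\frac{1-\cos u}{|u|^\mu}\,du=\frac{K\,t^{\mu-1}}{\Gamma(\mu)}.$$

For long times we read the iteration of $\Phi_\varkappa$ in the time domain. Given a measure $\nu_n$ on $(0,\infty)$, let $(u_j,w_j)$ be a Poisson process on $(0,\infty)^2$ with intensity $d(u^a)\,\nu_n(dw)$. Starting from $\nu_0=0$, define

$$T_n(\tau)=\tau+\sum_{u_j\le\tau}w_j,\qquad\nu_{n+1}(\cdot)=\int\mathbb P\big(T_n(\tau)\in\cdot\,\big)\,e^{-\tau^a}\Pi(d\tau).$$

By Eq. (8), the first moments $M_n$ of $\nu_n$ satisfy $M_{n+1}=\int\tau e^{-\tau^a}\Pi(d\tau)+mM_n$. They therefore increase to a finite limit $M$.

Put $g_n=1+\int(1-e^{-\varkappa w})\nu_n(dw)$. The exponential formula for Poisson processes gives

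$$e^{-\tau^a}\langle e^{-\varkappa T_n(\tau)}\rangle=e^{-\varkappa\tau-g_n\tau^a}.$$

With Eq. (6), this shows that $g_{n+1}=\Phi_\varkappa(g_n)$. Consequently the measures

$$r_n(I)=\int_0^\infty e^{-\tau^a}\,\mathbb P\big(T_n(\tau)\in I\big)\,d\tau$$

have Laplace transforms $F(\varkappa,g_n)\to\hat r(\varkappa)$, so they converge weakly to $r(t)\,dt$ on $[0,\infty)$.

As $r$ is continuous, it suffices to bound $r_n(I)$ for $I=[t,t+h]$ uniformly in $n$, and then let $h\to0$. The process $T_n$ has unit drift. The time it spends in $I$ is therefore the length of the part of $I$ that it does not jump over.

**Lower bound.** A point $s\ge t$ can be jumped over by time $\sqrt t$ only if $T_n(\sqrt t)>t$. By Markov's inequality, this has probability at most $(\sqrt t+Mt^{a/2})/t$. The expected number of later jumps over $s$ is

$$\Big\langle\int_{\sqrt t}^\infty au^{a-1}\,\nu_n\big((s-T_n(u),\infty)\big)\,\mathbf 1_{T_n(u)\le s}\,du\Big\rangle\le a\,t^{(a-1)/2}M.$$

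Here we used the unit drift and $\int_0^\infty\nu_n((w,\infty))\,dw=M_n$. Both bounds vanish as $t\to\infty$, so the mean time spent in $I$ is $(1-o(1))h$. This time is spent at $\tau\le t+h$, because $T_n(\tau)\ge\tau$. Hence

$$r(t)\ge(1-o(1))\,e^{-t^a}.\tag{19}$$

**Upper bound.** Fix $0<\theta<1$, and put $\eta=(1-\theta)/2$ and $\varphi(w)=\exp\{\theta t^{a-1}\min(w,t)\}$. Then $\varphi(w+w')\le\varphi(w)\varphi(w')$ and $\varphi(w)\le e^{\theta w^a}$. With $J_n=\int(\varphi-1)\,d\nu_n$, the exponential formula gives

$$\langle\varphi(T_n(\tau))\rangle\le\varphi(\tau)\,e^{J_n\tau^a}.$$

If $J_n\le\eta$, it follows that

$$J_{n+1}\le\int\big(\varphi(\tau)e^{\eta\tau^a}-1\big)e^{-\tau^a}\,\Pi(d\tau).$$

The right side does not depend on $n$. As $t\to\infty$, $\varphi\to1$ pointwise, and dominated convergence applies because $\theta+\eta<1$. By Eq. (6), the right side tends to $1-(1-\eta)^m<\eta$. Since $J_0=0$, induction gives $J_n\le\eta$ for all $n$ once $t$ is large.

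Let $\zeta$ be independent of $T_n$, with $\mathbb P(\zeta>\tau)=e^{-\tau^a}$. Then $r_n(I)$ is the mean time spent in $I$ before $\zeta$. By Markov's inequality,

$$\frac{r_n(I)}h\le\mathbb P\big(T_n(\zeta)\ge t\big)\le e^{-\theta t^a}\big\langle e^{(\theta+\eta)\zeta^a}\big\rangle=\frac{e^{-\theta t^a}}\eta.$$

Since $\theta<1$ is arbitrary, this bound and Eq. (19) give $\ln r(t)\sim-t^a$. The proof of the theorem is complete. ∎

## 5 Discussion

The calculation itself consists of Eqs. (10)–(12) and the convolution of two Cauchy densities. The contraction rate $m=2/\mu-1$ also explains the range of $\mu$. It reaches one at $\mu=1$, where the integral (11) diverges. It vanishes at $\mu=2$, where the level width no longer depends on frequency.

Ref. [7] obtains $e^{-(\Gamma_0t)^{\mu/2}}$ by ignoring the frequency dependence of the width. It then reports a different coefficient from numerical integration, with the asymptote $(0.77\,\Gamma_0t)^{0.7}$ at $\mu=1.4$. Part (iii) shows that the first coefficient is the limiting one.

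The following heuristic estimate, which is not used in the proof, may explain the numerical value. The process of Section 4.3 reaches $t$ at $\tau\approx t-Mt^a$, where $M=m/\Gamma(2-m)$. This suggests $-\ln r(t)\approx t^a(1-aMt^{a-1})$. At $\mu=1.4$ and $t=10$ the bracket is about $0.83$, close to $0.77^{0.7}$.

Like Ref. [7], we take $N\to\infty$ at fixed $h_0$, and the long-time law concerns the limiting function $r$. We prove nothing at the scale of the level spacing, which is treated in Ref. [8], or when $h_0$ decays as a power of $N$.

## A Validity of the cavity equation

We prove Lemma 1, following the strategy of Refs. [11, 14]. In this appendix constants may depend on $h_0$, $z_\pm$ and $\ell$.

Let $v=(H_{1l})_{l\ge2}$, and let $\hat G_\pm$ be the resolvents of $H$ with its first row and column removed. They are independent of $v$, and

$$\Sigma_\pm=h_0N^{-1/\mu}X_{11}+v^T\hat G_\pm v.$$

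The first term vanishes in probability. Apply $\ell$ entrywise to obtain $Q=\ell(\hat G_+,\hat G_-)$. This is a linear combination of $\hat G_\pm$ and their complex conjugates, so $\|Q\|\le C$. We must evaluate $\langle e^{-v^TQv}\rangle$.

**Off-diagonal terms.** The tail assumption gives $N\,\mathbb P(v_l^2>w)\le Cw^{-a}$ for all $w>0$. Split $v=v'+v''$, where $v'$ keeps the entries of modulus at most $\eta$. Then

$$\langle\|v'\|^2\rangle\le C\eta^{2-\mu},\qquad\mathbb P(v''\ne0)\le C\eta^{-\mu}.$$

Taking $\eta$ large shows that $\|v\|$, and hence $\Sigma_\pm$, is tight. Taking $\eta$ small makes the contribution of $v'$ to the off-diagonal sum small in probability, uniformly in $N$. For fixed $\eta$,

$$\Big\langle\sum_{j\ne l}\mathbf 1_{v''_jv''_l\ne0}\,|Q_{jl}|^2\Big\rangle\le\frac{C_\eta}{N^2}\,\langle\operatorname{Tr}Q^*Q\rangle\le\frac{C_\eta}N.$$

By the Cauchy–Schwarz inequality, the contribution of $v''$ vanishes too. Thus $\sum_{j\ne l}v_jQ_{jl}v_l\to0$ in probability.

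**Diagonal terms.** We have $N\,\mathbb P(v_l^2>w)\to h_0^\mu w^{-a}$. By Eq. (2), $N\langle1-e^{-uv_l^2}\rangle\to bu^a$ uniformly on bounded subsets of $\operatorname{Re}u\ge0$. Small and large values of $v_l^2$ are controlled here by the tail bound and by $|1-e^{-uw}|\le\min(2,|u|w)$. Averaging over the independent $v_l$ gives

$$\langle e^{-\ell(\Sigma_+,\Sigma_-)}\rangle=\Big\langle\exp\Big\{-\frac bN\sum_lQ_{ll}^a\Big\}\Big\rangle+o(1)\qquad(N\to\infty).$$

**Self-averaging.** Let $\tilde Q$ be the analogue of $Q$ for the full matrix, and put $S=N^{-1}\sum_l\tilde Q_{ll}^a$. Changing one row and column of $H$ changes $\tilde Q$ by a matrix of bounded rank and bounded norm. The moduli of the changes in its diagonal entries then sum to at most $C$. By Hölder continuity of $u^a$ and concavity, $S$ changes by at most $CN^{-a}$.

In particular, decoupling the first site shows that $N^{-1}\sum_lQ_{ll}^a=S+O(N^{-a})$.

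The Efron–Stein inequality [19] bounds the variance of a function of $N$ independent variables by $Nd^2/2$, if changing any one variable changes the function by at most $d$. Apply it to the blocks $(H_{jl})_{l\le j}$. It gives $\operatorname{Var}S\le CN^{1-2a}\to0$.

Finally, $\langle S\rangle=\langle\ell(G_+,G_-)^a\rangle$ by exchangeability of the sites. Since $G_\pm$ are bounded continuous functions of $(\xi,\Sigma_\pm)$, Eq. (3) holds at every limit point. ∎

## B Large values of the self-energy

We prove Lemma 2. On $\operatorname{Re}\sigma\ge0$, the function $\chi(\sigma)=\int_0^1\operatorname{Re}(1-e^{-k\sigma})\,dk$ is continuous, positive away from zero, and tends to one at infinity. Hence

$$\mathbf 1_{\mathcal E}\le C_\eta\big[\chi(i\Sigma_+)+\chi(-i\Sigma_-)\big].$$

Let $(\sigma,V)$ be $(i\Sigma_+,iG_+)$, or $(-i\Sigma_-,-iG_-)$, or the complex conjugate of either pair. It suffices to bound $\langle1-e^{-k\sigma}\rangle$ and $\langle Z^{-1}(1-e^{-k\sigma})\rangle$ for $0<k\le1$. Lemma 1 gives

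$$D(\tau):=\big\langle e^{-\tau\gamma/\Gamma_0}(1-e^{-k\sigma})\big\rangle=e^{-g\tau^a}\big(1-e^{-\Delta(\tau)}\big),$$

$$\Delta(\tau)=b\,\big\langle(\tau Y/\Gamma_0+kV)^a-(\tau Y/\Gamma_0)^a\big\rangle.$$

By Hölder continuity and Eq. (4), $|\Delta|\le Ch_0^\mu$. The value $\tau=0$ gives the first claim.

The total variation of $\Delta$ obeys the same bound. Let $e_1$ and $e_2$ be the phases of $Y$ and $V$. Rescaling $\tau$ gives

$$\int_0^\infty|\Delta'|\,d\tau\le ab\,\Big\langle|V|^a\int_0^\infty\big|(ue_1+e_2)^{a-1}-(ue_1)^{a-1}\big|\,du\Big\rangle\le Ch_0^\mu.$$

Indeed, the inner integrand is at most $|u-1|^{a-1}+u^{a-1}$ for $u\le2$, and at most $(u-1)^{a-2}$ for $u>2$.

The total variation of $e^{-g\tau^a}$ is $|g|/\operatorname{Re}g\le C$. So if $\operatorname{Re}g\ge\frac12$, then $|D(0)|$, $\int|D|$ and $\int|D'|$ are all at most $Ch_0^\mu$. Estimating directly for $|\varkappa|\le1$, and integrating by parts otherwise, we obtain

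$$\big|\langle Z^{-1}(1-e^{-k\sigma})\rangle\big|=\Big|\int_0^\infty e^{-\varkappa\tau}D(\tau)\,d\tau\Big|\le\frac{Ch_0^\mu}{1+|\varkappa|}.$$

This is the second claim. ∎
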